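# The Sample Complexity of Dynamic Coherent Risk with a Linear Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for dynamic coherent risk in large Markov decision processes approximate a risk-sensitive value function by a combination of $d$ features. We determine how many simulator calls are needed to find the optimal value function, uniformly over states, when only that function is assumed to be linear in the features. Fix the discount factor $\gamma$, the number of actions $A$, and a law-invariant coherent risk measure $\rho$ that is bounded on $L^2$ and is not the expectation. At every sufficiently small fixed accuracy $\varepsilon$, the minimax number of calls is
$$d^{\max\{2,\;p_\rho/2,\;p_A/2\}+o(1)}.$$
Here $p_A=\log A/\log(1/\gamma)$, and $p_\rho$ is the exponent at which the $L^p$ norm of $\rho$ falls below $1/\gamma$. Thus the exponents of risk and of control combine by a maximum. For spectral risk measures the dependence on accuracy is a factor $\varepsilon^{-2}$, up to logarithms. The upper bound counts simulator calls only, and the algorithm is not computationally efficient.

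## 1 Introduction

Markov coherent risk measures [2] give a time-consistent way to express risk aversion in a Markov decision process (MDP). They satisfy a Bellman equation, but in a large state space its solution has to be approximated.

Tamar, Chow, Ghavamzadeh and Mannor [1] proposed to treat all such measures together, using a simulator and a linear approximation of the value function. Their critic is analyzed under the assumption that all densities in the risk envelope are bounded by a constant below $1/\gamma$ [1, Assumption E.2]. For conditional value at risk (CVaR) at level $\alpha$, this means $\alpha>\gamma$. For mean-semideviation it does not hold uniformly over transition laws. This leaves a basic question: if the features do represent the value function, how much simulation is needed to find it?

We answer this question both for the value of a fixed policy and for the optimal value. All risk measures considered are law invariant and coherent, and $\gamma$ and $A$ are fixed. We prove:

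- An upper bound for every risk measure that is bounded on $L^2$. It is polynomial in $d$, has rate $\varepsilon^{-2}$ up to logarithms, and does not depend on the number of states.
- A lower bound with the same exponent of $d$, for every risk measure other than the expectation and the essential supremum. For spectral measures it also matches in $\varepsilon$.
- A lower bound, for the same measures, on estimating the dynamic policy gradient of [1].

The Bellman operator minimizes over actions and maximizes over densities. A direct argument explores both choices at once, and for CVaR this adds their exponents. Our algorithm fixes one choice according to a candidate value function, explores the other, and uses the data to test a second, independent candidate.

**Related Work.** The critic of [1] comes from robust approximate dynamic programming [3]. Köse and Ruszczyński [4] prove convergence of risk-averse temporal differences under a condition that implies $p_\rho\le2$. Recent results allow any discount factor, or a finite horizon, in other models. The bound of [5] for $\chi^2$ sets depends on approximate closure of the function class under Bellman updates. In [6], every backup is assumed to be linear. Li et al. [7] obtain the rate $\varepsilon^{-2}$ for a class of continuous-state robust MDPs. We assume linearity of one function and nothing else about the dynamics.

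The closest results concern risk-neutral planning with a linear optimal value function. Exponential lower bounds hold with exponentially many actions [8], and also with polynomially many [10]. With horizon $H$ and bounded weights, $\mathrm{poly}((dH/\varepsilon)^A)$ queries suffice [9]. Our lower bound borrows nearly orthogonal features and values that shrink over rounds from [8, 10]. Unlike those constructions, it works with a single action and any prescribed risk measure as above, and it gives the exact exponent.

The upper bound uses optimal design as in [11], sampled lookahead trees [12], posterior sampling [13], and a covering argument from online learning [14, 15]. Bounding a game value by fixing one player's strategy is the idea behind alpha-beta pruning [16]. The quantity $d^{p/2}$ also appears in embeddings of subspaces of $L^p$ [17].

## 2 Preliminaries

An MDP has a finite state space $\mathcal X$, a set of $A\ge1$ actions, a cost $C:\mathcal X\to[-1,1]$, a kernel $P(\cdot|x,a)$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$.

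### 2.1 Coherent Risk Measures

A coherent risk measure $\rho$ is a monotone, convex, positively homogeneous functional with $\rho(Z+c)=\rho(Z)+c$. We take it to be defined on the bounded random variables of a standard atomless probability space, and to be *law invariant*.

**Theorem 2.1** ([18, 19]). *There is a set $\mathcal U$ of nondecreasing probability densities on $(0,1)$ such that*
$$\rho(Z)=\sup_{\xi\in\mathcal U}\int_0^1\xi(t)\,q_Z(t)\,dt,$$
*where $q_Z$ is the quantile function of $Z$.*

The measure is *spectral* if a single density suffices. For conjugate exponents $p,q$, define
$$L_p=\sup\{\rho(Z):Z\ge0,\ \|Z\|_p\le1\}=\sup_{\xi\in\mathcal U}\|\xi\|_q .$$
We say that $\rho$ is *bounded on $L^2$* if $L_2<\infty$.

For $z\in\mathbb R^n$, let $\rho_n(z)$ be the risk of a uniformly chosen coordinate. A *maximizer* for $z$ is a vector $\xi\ge0$ with mean one such that $\frac1n\sum_i\xi_iz'_i\le\rho_n(z')$ for all $z'$, with equality at $z'=z$. Maximizers exist by convex duality. They satisfy $\|\xi\|_q\le L_p$ under the uniform measure.

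### 2.2 Dynamic Risk Measures

The optimal Markov coherent risk over deterministic policies is the unique solution of the Bellman equation [2]
$$V^*(x)=C(x)+\gamma\min_a\rho\big(V^*(x')\big),\qquad x'\sim P(\cdot|x,a).\tag{1}$$
In [1], the risk is also applied to the randomness of the policy. Evaluating such a policy is the case $A=1$ of (1), with the kernel induced by the policy. Spectral measures are concave under mixing, so for them randomization cannot improve on $V^*$.

## 3 Problem Formulation

The algorithm knows $\mathcal X$, $C$, $\gamma$, $\rho$ and features $\phi:\mathcal X\to\mathbb R^d$. It does not know $P$. A *call* at any chosen pair $(x,a)$ returns an independent draw from $P(\cdot|x,a)$. Write $V_w=\phi^\top w$.

**Assumption 3.1.** *$V^*=V_w$ for some $w\in\mathbb R^d$.*

Let $N(d,\varepsilon)$ be the least $N$ with the following property. For all $\mathcal X,C,\phi$, some algorithm makes at most $N$ calls and, for every kernel satisfying Assumption 3.1, returns $\hat V$ with $\|\hat V-V^*\|_\infty\le\varepsilon$ with probability at least $3/4$.

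With $\inf\emptyset=\infty$, define
$$p_\rho=\inf\{p\ge1:\gamma L_p<1\},\qquad p_A=\frac{\log A}{\log(1/\gamma)},\qquad p^*=\max\{p_\rho,p_A\}.$$
Implied constants may depend on $\rho,\gamma,A$ and the chosen exponent $p$. The notation $\tilde O$ also hides powers of $\log(2d/\varepsilon)$.

## 4 Sample Complexity of Dynamic Risk

**Theorem 4.1.** *Let $L_2<\infty$, $p\ge4$ and $p>p^*$. For $0<\varepsilon\le1$,*
$$N(d,\varepsilon)=\tilde O\big(d^{p/2}/\varepsilon^2\big).$$
*The same guarantee holds if Assumption 3.1 is relaxed to $\min_w\|V_w-V^*\|_\infty\le c\,\varepsilon/\sqrt d$, for a constant $c>0$.*

**Theorem 4.2.** *Let $\rho$ be neither the expectation nor the essential supremum. There is $\varepsilon_0=\varepsilon_0(\rho,\gamma)>0$ such that, for every $p<p^*$, all sufficiently large $d$ and all $\varepsilon\le\varepsilon_0$,*
$$N(d,\varepsilon)=\Omega\big(d^{p/2}+d^2/\varepsilon^2\big).$$
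*If $\rho$ is spectral, then also $N(d,\varepsilon)=\Omega(d^{p/2}/\varepsilon^2)$.*

The proofs are in Appendices B and C. Together they give our main result.

**Corollary 4.3.** *Let $L_2<\infty$, and let $\rho$ not be the expectation. For every fixed $\varepsilon\le\varepsilon_0$,*
$$\lim_{d\to\infty}\frac{\log N(d,\varepsilon)}{\log d}=\max\Big\{2,\frac{p_\rho}2,\frac{p_A}2\Big\}.$$

Unless $\rho$ is the expectation, $p_\rho$ grows at least linearly in $H$ as $\gamma\to1$ (Lemma A.1). So no measure in Theorem 4.2 admits a bound polynomial in $d$ and $H$ together, even for policy evaluation.

### 4.1 Example 1: CVaR

For CVaR at level $\alpha\in(0,1)$ we have $L_p=\alpha^{-1/p}$. The exponent of $d$ is
$$\max\Big\{2,\ \frac{\log\max\{A,1/\alpha\}}{2\log(1/\gamma)}\Big\}.$$
With $\gamma=0.9$ and two actions, it is about $3.3$ for every $\alpha\in[1/2,1)$, and about $14.2$ for $\alpha=0.05$.

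### 4.2 Example 2: Mean-Semideviation

Let $\rho(Z)=\mathbb EZ+c\|(Z-\mathbb EZ)_+\|_2$ with $0<c\le1$. The Cauchy–Schwarz inequality gives $L_2^2\le1+c^2\le2$. By Lemma A.1, $p_\rho\le\max\{2,p_A\}$ whenever $A\ge2$. The exponent is then $\max\{2,p_A/2\}$, whatever the value of $c$.

### 4.3 General Sampling Algorithm

A *record* of size $n$ at $x$ consists of $n$ sampled successors $y_{a,1},\dots,y_{a,n}$ for each action $a$. The residual of $w$ on the record is
$$\delta_w=C(x)+\gamma\min_a\rho_n\big(V_w(y_{a,\cdot})\big)-V_w(x).$$
A *path guided by $u\in\mathbb R^d$* draws a fresh record at each step and moves to one of its states $y_{a,i}$. There are two types, with ties broken by fixed rules.

- **Type 1.** The action $a$ minimizes $\rho_n(V_u(y_{a,\cdot}))$, and $i$ is uniform.
- **Type 2.** The action $a$ is uniform, and $i$ has probability $\xi_i/n$, where $\xi$ is a maximizer for $V_u(y_{a,\cdot})$.

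An experiment grows trees of paths of each type. Suppose $V_w$ exceeds $V_u$. The gap is bounded by the residuals along the chain that takes its actions from $u$ and its densities from $w$. Type 1 paths guided by $u$ cover this chain at a price of $L_p$ per step. Type 2 paths guided by $w$ cover it at a price of $A^{1/p}$ per step.

Consequently, if two candidates are far apart, the experiment guided by one of them is likely to refute the other. We draw guides from a posterior distribution and show that such refutations are rare. The minimax theorem then removes the prior.

## 5 Consequence for the Policy Gradient

The MDPs behind Theorem 4.2 hide one of about $d^{p/2}$ alternatives. At any state, at most one alternative differs appreciably from a reference MDP. They also give a lower bound for the gradient studied in [1].

**Proposition 5.1.** *Let $\rho$ be as in Theorem 4.2 and let $1<p<p_\rho$. For large $d$, there is a family of two-action MDPs with a one-parameter policy class whose value functions $V^\theta$, defined as in [1], are all linear in $d$ known features. At some $\theta$, the derivative of $V^\theta(x_0)$ exists in all these MDPs, and estimating it within $d^{-1/2}$ with probability $3/4$ takes $\Omega(d^{p/2})$ calls.*

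The proof is at the end of Appendix C.

## 6 Conclusion

For law-invariant coherent risk measures bounded on $L^2$, other than the expectation, we found the exact exponent of the dimension in the sample complexity. The assumption used in [1] is the condition $\gamma L_1<1$ when imposed on all transition laws. For policy evaluation, the exponent in fact stays at $2$ up to $p_\rho=4$, and it grows beyond that point.

We leave open whether the bound for control can be attained in polynomial time. We also have not determined the joint dependence on $d$ and $\varepsilon$ for nonspectral measures, or an upper bound when $L_2=\infty$.

## References

[1] A. Tamar, Y. Chow, M. Ghavamzadeh, S. Mannor. Policy gradient for coherent risk measures. arXiv:1502.03919.

[2] A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Math. Program.*, 2010.

[3] A. Tamar, S. Mannor, H. Xu. Scaling up robust MDPs using function approximation. *ICML*, 2014.

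[4] Ü. Köse, A. Ruszczyński. Risk-averse learning by temporal difference methods. arXiv:2003.00780.

[5] S. Mandal, Y. Murthy, R. Srikant. Finite-time convergence of single-trajectory chi-square robust Q-learning with linear function approximation. arXiv:2510.01721.

[6] A. Ruszczyński, T. Zhang. Reinforcement learning with Markov risk measures and multipattern risk approximation. arXiv:2605.00654.

[7] M. Li, Y. Hu, D. Kuhn, Y. Li. Robust Markov decision processes on continuous state spaces. arXiv:2605.28706.

[8] G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. arXiv:2010.01374.

[9] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, C. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. arXiv:2102.02049.

[10] G. Weisz, C. Szepesvári, A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. arXiv:2110.02195.

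[11] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[12] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*, 2002.

[13] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.

[14] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[15] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 2015.

[16] D. Knuth, R. Moore. An analysis of alpha-beta pruning. *Artif. Intell.*, 1975.

[17] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.

[18] S. Kusuoka. On law invariant coherent risk measures. *Adv. Math. Econ.*, 2001.

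[19] E. Jouini, W. Schachermayer, N. Touzi. Law invariant risk measures have the Fatou property. *Adv. Math. Econ.*, 2006.

[20] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

## Appendix A. Technical Results

Let $g(u)$ be the risk of a Bernoulli variable with mean $u$.

**Lemma A.1.**

*(a) $L_p^p$ is nonincreasing in $p$. We have $\gamma L_p<1$ for $p>p_\rho$, and $\gamma L_p>1$ for $1\le p<p_\rho$. Moreover, $p_\rho\log(1/\gamma)\ge\sup_{\xi\in\mathcal U}\int\xi\log\xi$.*

*(b) If $L_2<\infty$ and $Z_1,\dots,Z_n$ are independent copies of $Z\in[0,1]$, then*
$$\Pr\big(|\rho_n(Z_1,\dots,Z_n)-\rho(Z)|>2L_2s\big)\le3e^{-ns^2/2}.$$

*(c) If $\rho$ is not the essential supremum, then $0<g(\pi)<1$ for all small $\pi>0$. Near any such $\pi$, the function $g$ is continuous and its difference quotients are bounded below by a positive constant.*

*Proof.* (a) The number $\|\xi\|_q^p$ is the power mean of $\xi$ of order $q-1$ under the probability $\xi\,dt$. It is nondecreasing in $q$, and at least $\exp\int\xi\log\xi$. This gives all the claims except the strict inequality below $p_\rho$. For that, take $p<p'<p_\rho$ and note that $L_p^p\ge L_{p'}^{p'}\ge\gamma^{-p'}>\gamma^{-p}$.

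(b) Put $D_\xi(u)=\int_{1-u}^1\xi$ and $S(t)=\Pr(Z>t)$. Then $\rho(Z)=\sup_\xi\int_0^1D_\xi(S(t))\,dt$. Each $D_\xi$ is concave with $D_\xi(u)\le L_2\sqrt u$. Hence, for $u<u'$,
$$D_\xi(u')-D_\xi(u)\le D_\xi(u')\frac{u'-u}{u'}\le2L_2(\sqrt{u'}-\sqrt u).$$
The error is therefore at most $2L_2\int_0^1X_t\,dt$, where $X_t=|\hat S(t)^{1/2}-S(t)^{1/2}|$ and $\hat S$ is the empirical survival function.

Relative entropy dominates squared Hellinger distance, so Chernoff's bound gives $\Pr(X_t>s)\le2e^{-ns^2}$. Thus $\mathbb Ee^{nX_t^2/2}\le3$. Apply Jensen's inequality in $t$, and then Markov's inequality.

(c) We have $g(u)\ge u$. If $g=1$ on $(0,1]$, monotonicity forces $\rho$ to be the essential supremum. Since $g=\sup_\xi D_\xi$, it is nondecreasing, while $g(u)/u$ and $(1-g(u))/(1-u)$ are nonincreasing. This gives continuity on $(0,1)$, and $g(u')-g(u)\ge(1-g(u))(u'-u)$ for $u<u'$. ∎

## Appendix B. Proof of Theorem 4.1

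We may assume that the features span $\mathbb R^d$. By the Kiefer–Wolfowitz theorem [20], after a linear change of coordinates there is a distribution $\mu$ on $\mathcal X$ with
$$\mathbb E_\mu\phi\phi^\top=I,\qquad\max_x\|\phi(x)\|^2\le d.$$
For each kernel, fix a minimizer $w^*$ of $\|V_w-V^*\|_\infty$, and let $\Delta$ be the minimum.

**Proposition B.1.** *Let $\bar w$ and $0<r\le2H$ be given. Some algorithm makes $d^{p/2}\big(1+1/(dr^2)\big)$ calls, up to a constant and powers of $\log(2+d/r)$, and has the following guarantee. If $\|w^*-\bar w\|\le r$ and $\Delta\le r/(4096H)$, it returns a point within $r/6$ of $w^*$ with probability at least $3/4$.*

This implies the theorem. Repeat the algorithm logarithmically many times, and select an output that lies within $r/3$ of more than half of the outputs. With high probability it is within $r/2$ of $w^*$. Start from $\bar w=0$ and $r=2H$, and halve $r$ until $r\le\varepsilon/(2\sqrt d)$. The final uniform error is at most $\sqrt d\,r+\Delta\le\varepsilon$.

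### B.1 The experiment

Fix $p_0\in(p^*,p)$ and put $\Lambda_s=\max\{L_s,A^{1/s}\}$, so that $\gamma\Lambda_{p_0}\le1$. For $k\ge0$ let
$$\nu_k=\frac{2^{-k}}{16(k+1)^2},\qquad b_k=\lceil2\nu_k^{-p_0}\rceil .$$
Choose $k_0\ge1$ with $\sum_{k\ge k_0}b_k2^{-pk}\le1/2$. Then choose $t$ with $\gamma^t2^{k_0}\le1/4$, and let $a_k=\lceil2\Lambda_2^{2t}\nu_k^{-2}\rceil$.

Put $R=\sqrt d\,r$, $\vartheta=1/(16H)$ and $\sigma_l=2^lr/16$. Let $J$ be the least integer with $\vartheta\sigma_J\ge4R$. Then $2^J=\Theta(\sqrt d)$.

For a given type and guide, define the following procedure.

> **Probe$(x,j)$.** For each $l=j,\dots,J$:
>
> 1. Run $a_{l-j}$ independent paths of $t$ steps from $x$, using records of size $n_j$. Tag these records with level $l$.
> 2. If $l-j\ge k_0$, call Probe$(x',l)$ at the endpoints $x'$ of the first $\min\{a_{l-j},b_{l-j}\}$ paths.

An *experiment* guided by $u$ does the following for both types and each $l=0,\dots,J$. It draws $12(J+1)4^l$ states from $\mu$ and calls Probe$(\cdot,l)$ at each of them. It *refutes $w$ at level $l$* if some record tagged $l$ has $|\delta_w|>\vartheta\sigma_l$.

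By the choice of $k_0$ and induction on $j$, an experiment has at most $24(J+1)2^{pj}$ probes of each type at level $j$.

We will run $T$ experiments. By Lemma A.1(b) and $2\Delta\le\vartheta\sigma_0/8$, we can choose
$$n_j=\tilde O(1+\sigma_j^{-2})=\tilde O\big(4^{-j}(1+R^2)/r^2\big)$$
so that both of the following hold:

- At every state, a fresh record of size $n_j$ has $\mathbb E|\delta_{w^*}|\le\vartheta\sigma_j$.
- With probability at least $1-1/T$, every record in all $T$ experiments has $|\delta_{w^*}|\le\vartheta\sigma_l/4$, where $l$ is its tag. Call this event $\mathcal G$.

*Truncating* an experiment at level $l$ omits all paths with larger tags. This does not change the law of the remaining records. Since $p\ge4$, the number of calls is then
$$\tilde O\Big(\sum_{j\le l}2^{pj}4^{l-j}n_j\Big)=\tilde O\big(2^{(p-2)l}(1+R^2)/r^2\big).\tag{2}$$

### B.2 One of two distant candidates refutes the other

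Let $u$ and $w$ lie within $r$ of $\bar w$, and put $e=V_w-V_u$. Then $|e|\le2R$. Define two sets of states:

- $G^1_j$ contains $x$ if a type 1 Probe$(x,j)$ guided by $u$ refutes $w$ with probability at least $1/2$.
- $G^2_j$ contains $x$ if a type 2 Probe$(x,j)$ guided by $w$ refutes $u$ with probability at least $1/2$.

Refutations in recursive calls are included.

**Lemma B.2.** *If $e(x)>\sigma_j$, then $x\in G_j^1\cup G_j^2$.*

*Proof.* We use downward induction on $j$. The case $j=J$ is vacuous.

For a record at $x$, let $a$ be the minimizing action for $V_u$, and let $\xi$ be the maximizer for $V_w(y_{a,\cdot})$. Then
$$e(x)\le|\delta_w|+|\delta_u|+\frac{\gamma}{n_j}\sum_i\xi_i\,e(y_{a,i}).\tag{3}$$
Let $Q$ be the law of the $t$-step path from $x$, including its records, that moves according to these choices of $a$ and $\xi$. Denote its endpoint by $x_t$.

Since $|\delta_w-\delta_{w^*}|\le4R$, every record satisfies
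$$|\delta_w|\le|\delta_{w^*}|+\vartheta\sigma_j+\sum_{l=j}^J\vartheta\sigma_l\mathbf 1\{|\delta_w|>\vartheta\sigma_l\},$$
and likewise for $u$. The induction hypothesis gives
$$e(x_t)\le2^{k_0}\sigma_j+\sum_{l=j+k_0}^J\sigma_l\mathbf 1\{x_t\in G^1_l\cup G^2_l\}.$$
Let $E^1_l$ be the event that some record of the path has $|\delta_w|>\vartheta\sigma_l$. Define $E^2_l$ in the same way for $u$.

Iterate (3) for $t$ steps and insert these bounds. The terms without indicators contribute at most $4\vartheta H\sigma_j+\gamma^t2^{k_0}\sigma_j\le\sigma_j/2$. Therefore
$$\frac12<\sum_{i=1}^2\Big[\sum_{k\ge0}2^kQ(E^i_{j+k})+\sum_{k\ge k_0}2^k\gamma^tQ(x_t\in G^i_{j+k})\Big],$$
where the sums stop at $k=J-j$. As $4\sum_k2^k\nu_k<1/2$, there are $i$ and $k$ for which one of the following holds:

1. $Q(E^i_{j+k})\ge\nu_k$.
2. $k\ge k_0$ and $\gamma^tQ(x_t\in G^i_{j+k})\ge\nu_k$.

Let $K_1$ be the law of a type 1 path guided by $u$, and $K_2$ that of a type 2 path guided by $w$. The density $dQ/dK_1$ is a product of coordinates of maximizers. The density $dQ/dK_2$ is a product of factors $A\,\mathbf 1\{\text{the action is the one chosen by }u\}$. Successive conditioning and Hölder's inequality give, for every event $E$ and $s>1$,
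$$Q(E)\le\Lambda_s^t\,K_i(E)^{1/s}.\tag{4}$$

In case 1, (4) with $s=2$ gives $K_i(E^i_{j+k})\ge2/a_k$. One of the $a_k$ paths then gives the required refutation with probability at least $1/2$.

In case 2, (4) with $s=2$ and with $s=p_0$ gives $K_i(x_t\in G^i_{j+k})\ge2/\min\{a_k,b_k\}$. Each of the $\min\{a_k,b_k\}$ independent recursive calls thus succeeds with probability at least $1/\min\{a_k,b_k\}$. Again $x\in G^i_j$. ∎

**Lemma B.3.** *If $\|u-w\|>r/8$, then the experiment guided by one of $u,w$ refutes the other with probability at least $1/2$.*

*Proof.* We have $\mathbb E_\mu e^2>4\sigma_0^2$. After exchanging $u$ and $w$ if necessary, $\mathbb E_\mu e_+^2>2\sigma_0^2$. The inequality $e_+^2\le\sigma_0^2+3\sum_l\sigma_l^2\mathbf 1\{e>\sigma_l\}$ gives $\sum_l4^l\mu(e>\sigma_l)>1/3$.

By Lemma B.2, $\mu(G^i_l)\ge4^{-l}/(6(J+1))$ for some $i,l$. One of the $12(J+1)4^l$ probes of this type and level therefore succeeds with probability at least $1/2$. ∎

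### B.3 Refutations are rare

Suppose for now that the kernel is drawn from a known, finitely supported prior on the kernels allowed in Proposition B.1. In round $i=1,\dots,T$:

1. Draw $u_i$ from the posterior of $w^*$.
2. Independently draw $\ell_i\in\{0,\dots,J\}$ with $\Pr(\ell_i\ge l)=4^{-l}$.
3. Run the experiment guided by $u_i$, truncated at $\ell_i$.

Let $Z_i$ be all the data of the round. For the analysis, let $w_i$ be another independent draw from the posterior at the start of round $i$.

**Lemma B.4.** *For each $l$, $\ \sum_i\Pr(Z_i\text{ refutes }w_i\text{ at level }l)=\tilde O(4^{-l}d)$, with logarithmic dependence on $T$.*

*Proof.* Draw a ghost sample $Z_i'$ from the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$, using fresh randomness. Given this history, $(w_i,Z_i)$ and $(w^*,Z_i')$ have the same product law. So it suffices to bound the expected number of ghosts that refute $w^*$ at level $l$.

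Present each pair $Z_i,Z_i'$ in random order. Given the past and the presented pair, either member is equally likely to be the real one.

Put $\tau=\vartheta\sigma_l$ and $K=\lceil64R^2/\tau^2\rceil=O(4^{-l}d)$. A *code* is a list of at most $K$ instructions. Each instruction names a round, a sign, and the position of a state $y$ in that round's presented pair. A code maintains a vector $\hat w$, initially $\bar w$. In each round it first executes its instructions
$$\hat w\leftarrow\hat w\pm\frac{\tau}{8d}\phi(y).$$
It then flags each member of the pair that contains a level $l$ record with $|\delta_{\hat w}|>\tau/2$. The logarithm of the number of codes is $\tilde O(K)$.

If $|V_{\hat w}(y)-V_{w^*}(y)|>\tau/8$, an update with the right sign reduces $\|\hat w-w^*\|^2$ by at least $\tau^2/(64d)$. This can happen at most $K$ times. Hence, on every outcome, some code has $|\delta_{\hat w}-\delta_{w^*}|\le\tau/4$ on each presented pair after that round's updates. On $\mathcal G$, this code never flags a real sample, and it flags every ghost that refutes $w^*$ at level $l$.

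For a fixed code, the probability of flagging in at least $s$ rounds without ever flagging a real sample is at most $2^{-s}$. A union bound over codes finishes the proof, since the complement of $\mathcal G$ contributes at most $1$ to the expectation. ∎

*Proof of Proposition B.1.* Given the history and the true kernel, $u_i$ and $w_i$ are exchangeable. Lemmas B.3 and B.4 therefore give
$$\sum_i\Pr(\|u_i-w_i\|>r/8)\le4\sum_l4^l\sum_i\Pr(Z_i\text{ refutes }w_i\text{ at level }l)=\tilde O(d).$$
The pairs $(u_i,w_i)$ and $(u_i,w^*)$ have the same law. For a suitable $T=\tilde O(d)$, a uniformly chosen $u_i$ is thus within $r/8$ of $w^*$ with probability at least $7/8$.

By (2), the expected number of calls is
$$\tilde O\big(T\,2^{(p-4)J}(1+R^2)/r^2\big)=\tilde O\big(d^{p/2}(1+1/(dr^2))\big).$$
Stop at eight times this bound, and round the output to a fixed finite $r/24$-net of the ball. The error is at most $r/6$ with probability at least $3/4$.

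There are finitely many deterministic algorithms with this budget and output set. We have shown that against every finitely supported prior, one of them succeeds with probability at least $3/4$. By the minimax theorem for games with one finite strategy set, some mixture of them does so for every allowed kernel. ∎

## Appendix C. Proof of Theorem 4.2

Fix $\pi$ as in Lemma A.1(c). A *constant state of value $c$* has cost $c$ and leads to an absorbing state of cost zero. Unless stated otherwise, all actions at a state have the same effect.

### C.1 The bound $d^2/\varepsilon^2$

Let $n=d-1$. Index both states $x$ and MDPs $v$ by $\{\pm1\}^n$. State $x$ has cost $-\gamma g(\pi)$. It leads to a constant state of value $1$ with probability $\pi_{x,v}$, and to one of value $0$ otherwise, where
$$g(\pi_{x,v})=g(\pi)+8\varepsilon\langle x,v\rangle/(\gamma n).$$
Then $V^*(x)=8\varepsilon\langle x,v\rangle/n$, and Assumption 3.1 holds with $d$ features.

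An $\varepsilon$-accurate output determines $v$ up to $n/8$ coordinates. So a successful algorithm gives expected Hamming error at most $3n/8$. Flipping one coordinate of $v$ changes the law of a call by $O(\varepsilon^2/d^2)$ in relative entropy. By Assouad's lemma, the expected error under a uniform $v$ is at least $\frac n2\big(1-O(\sqrt N\varepsilon/d)\big)$. Hence $N=\Omega(d^2/\varepsilon^2)$.

### C.2 Two building blocks

For the remaining bounds we may assume $1<p<p^*$. Put $\chi=+1$ if $p<p_\rho$. Otherwise $p<p_A$, and we put $\chi=-1$. Write $\rho^\chi(Z)=\chi\rho(\chi Z)$.

A *selection tree* is evaluated from its leaves upwards. If $\chi=+1$, a node has $\gamma$ times the risk of a uniformly chosen child. If $\chi=-1$, a node has $A$ children and $\gamma$ times their maximum.

**Lemma C.1.** *For every $m$ there is a selection tree, with all leaves at the same depth, and $m$ disjoint sets of leaves $E_a$, such that each indicator $\mathbf 1_{E_a}$ has root value $\Omega(m^{-1/p})$.*

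*Proof.* If $\chi=-1$, use single leaves in a tree of depth $\lceil\log m/\log A\rceil$.

Let $\chi=+1$, so that $\gamma L_p>1$. Approximating from above gives $z\in\mathbb R_+^n$ with $\gamma\rho_n(z)>\|z\|_p$, the norm being taken under the uniform measure. Its maximizer $\xi$ has $\gamma\|\xi\|_q>1$.

Let $U$ be uniform on the leaves $\mathbb Z_n^t$. For a shift $s\in\mathbb Z_n^t$, let $Q_s$ have density $\prod_i\xi_{\omega_i-s_i}$. By law invariance, the root value of $\mathbf 1_E$ is at least $\gamma^tQ_s(E)$.

The density of $Q_0$ takes at most $(t+1)^n$ values. One of its level sets $E$, with value $y$, thus has $y^qU(E)\ge\|\xi\|_q^{qt}(t+1)^{-n}$. For a large fixed $t$,
$$\gamma^tQ_0(E)\ge(\gamma\|\xi\|_q)^t(t+1)^{-n}U(E)^{1/p}\ge48\,U(E)^{1/p}.$$
In particular $U(E)\le1/48$.

Take $\lfloor1/(2U(E))\rfloor$ independent uniform shifts $s_a$. Let $E_a$ be the part of $E+s_a$ outside the other translates. Then $\mathbb E\,Q_{s_a}(E_a)\ge Q_0(E)/2$, while always $Q_{s_a}(E_a)\le Q_0(E)$. For some choice of shifts, at least a third of the sets therefore have $Q_{s_a}(E_a)\ge Q_0(E)/4$.

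Their number is $m_0\ge1/(12U(E))\ge4$, and each satisfies $\gamma^tQ_{s_a}(E_a)\ge m_0^{-1/p}$. Concatenate $\lceil\log m/\log m_0\rceil$ copies of the tree, using product sets and product measures. ∎

The next lemma uses the nonlinearity of $\rho$.

**Lemma C.2.** *Let $\rho$ not be the expectation, and let $k\ge2$. There are an integer $K>k$ and a random polynomial $Y$ of degree at most three, with finitely many realizations, such that $Y(K)=0$ and*
$$\tfrac12\le Y(j)\le2,\qquad\rho^\chi(Y(j))=1\qquad(j=0,\dots,k-1).$$

*Proof.* Let $I$ be uniform on $\{0,\dots,k-1\}$, let $S$ be a uniform sign, and let $E$ be an event of probability $u$, all independent. For $w\in[\frac12,\frac32]^k$ we define a random polynomial $Z_w$ of degree at most two. Put $\Theta_u(w)=(\rho(Z_w(j)))_{j<k}$.

*Case $L_1<\infty$.* Take $Z_w(j)=Sw_I(j-I)\mathbf 1_E/u$. Its quantile function vanishes on $(u,1-u)$. By Theorem 2.1, as $u\to0$ and uniformly in $w$,
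$$\Theta_u(w)_j\to\frac{\lambda}{2k}\sum_iw_i|j-i|,\qquad\lambda=\sup_{\xi\in\mathcal U}\big(\xi(1-)-\xi(0+)\big)\in(0,\infty).$$
The matrix $(|j-i|)$ is invertible: second differences recover the interior weights, and the two end values recover the rest. Its row sums are a quadratic polynomial in $j$.

*Case $L_1=\infty$.* Here $g(u)/u\to\infty$. Take $Z_w(j)=w_I(1-(j-I)^2)\mathbf 1_E/g(u/k)$. It is positive only on $E\cap\{I=j\}$. Since $\int_0^u\xi\le u$ for $\xi\in\mathcal U$,
$$w_j-O\big(u/g(u/k)\big)\le\Theta_u(w)_j\le w_j .$$

In both cases the continuous maps $\Theta_u$ converge uniformly to an invertible linear map $B$, and $B\mathbf 1$ lists the values of a polynomial of degree at most two. Fix a small $u$. For $y$ near $B\mathbf 1$, the map $w\mapsto w+B^{-1}(y-\Theta_u(w))$ sends the cube into itself. Brouwer's theorem shows that $y$ is in the image of $\Theta_u$.

Now subtract that polynomial and rescale. For every $y\in\mathbb R^k$ we obtain a random polynomial $Z$ of degree at most two with $\rho(Z(j))=y_j$ and $|Z(j)|=O(\|y\|_\infty)$ for $j<k$. Changing signs gives the same statement for $\rho^\chi$.

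Apply this with $y_j=j/(K-j)$ for large $K$, and set $Y(j)=(1-j/K)(1+Z(j))$. ∎

### C.3 Labelled MDPs

Fix $k\ge2$ and a large prime $m$. From now on, the constants in $\lesssim$ and $\asymp$ may depend on $k$, but not on $m$ or $\varepsilon$. Put
$$W=\mathbb F_m^k,\qquad\zeta=m^{-1/k},\qquad\eta_r=\zeta\,m^{-1/p}(\log m)^{-r}\quad(0\le r\le k^2).$$
Random sign vectors give $m$ unit vectors $e_a$, in dimension $O(\eta_{k^2}^{-2}\log m)$, with $|\langle e_a,e_z\rangle|\le\eta_{k^2}/2$ for $a\ne z$. Define
$$\psi^r_a(z)=\frac{\langle e_a,e_z\rangle+\eta_r}{1+\eta_r},\qquad F^r_b(v)=\prod_{i=1}^k\psi^r_{b_i}(v_i)\quad(b,v\in W).$$
Then $\psi_a^r(a)=1$, and $\psi^r_a(z)\asymp\eta_r$ for $z\neq a$. All the $\psi^r_a$ lie in a space $\mathcal J$ of dimension at most $m^{2/p+2/k}\,\mathrm{polylog}\,m$.

Write $v[j]=\sum_iv_ij^{i-1}\in\mathbb F_m$. Let $n_b(v)$ count the $j\in\{1,\dots,K\}$ with $v[j]=b[j]$. Then $n_b(b)=K$, and $n_b(v)<k$ for $v\ne b$.

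We build a reference MDP $\mathcal M_\circ$ and MDPs $\mathcal M_v$, $v\in W$, with common states and costs. Each state has an *offset* $o_x\in\mathbb R$ and a *label* $f_x:W\to[0,1]$, such that
$$V^*(x)=o_x\ \text{ in }\mathcal M_\circ,\qquad V^*(x)=o_x+\chi\varepsilon f_x(v)\ \text{ in }\mathcal M_v.\tag{5}$$
A constant state has label zero, and its offset is its value. Other offsets are zero unless specified.

Start with one root labelled $F_b^0$ for each $b\in W$, and expand states by the four rules below. Provided all labels lie in $[0,1]$ and $\varepsilon$ is below a constant depending only on $\rho$ and $\gamma$, each rule makes (5) satisfy the Bellman equation at the expanded state.

**Sum.** A state labelled $f_1+f_2$ gets cost $-\gamma g(\pi)$. With probability $1-\pi$, it moves to a state labelled $f_2/(\gamma(1-g(\pi)))$. Otherwise it moves to a state with cost $1$, offset $1$ and label $f_1/(\gamma g(\pi))$, which leads to a state labelled $f_1/(\gamma^2g(\pi))$. The offset fixes the order of the two successor values, so their risk is their average with weights $1-g(\pi)$ and $g(\pi)$. This rule separates the summands at the price of constant factors.

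**Split.** Take a state labelled $f_1+f_2$, with $f_1,f_2\ge0$, and a coordinate $i$. Attach the tree of Lemma C.1 with zero costs. Its branches are random transitions if $\chi=+1$, and actions if $\chi=-1$. Let $t$ be its depth and $1/\beta_a$ the root value of $\mathbf 1_{E_a}$, so that $\beta_a\lesssim m^{1/p}$. Label the leaves in $E_a$, for $a\in\mathbb F_m$, by
$$\gamma^{-t}f_1+\beta_af_2\mathbf 1\{v_i=a\},$$
and the other leaves by $\gamma^{-t}f_1$. Label the inner nodes by evaluating the tree for each $v$. By translation invariance and homogeneity, a node at depth $s$ gets $\gamma^{-s}f_1+f_2\,\kappa(v_i)$, for some function $0\le\kappa\le\max_a\beta_a$. The root gets $f_1+f_2$.

**Cut.** A state labelled $sF^r_b$, with $s\le1$, gets cost zero. It moves to a state labelled $G/\gamma$, where
$$G(v)=sF_b^r(v)\big(\zeta+(1-\zeta)Y(n_b(v))\big)$$
and $Y$ is drawn as in Lemma C.2. The Bellman equation holds in $\mathcal M_\circ$ and in every $\mathcal M_v$ with $v\ne b$. In $\mathcal M_b$ alone, the state moves instead to a constant state of value $\chi\varepsilon s/\gamma$.

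**Stop.** A state with label $f\lesssim m^{-k}$ gets cost $-\gamma g(\pi)$ and moves to a constant state of value $1$ or $0$. The probability of value $1$ is $\pi$ in $\mathcal M_\circ$. In $\mathcal M_v$ it is $\pi_v$, where $g(\pi_v)=g(\pi)+\chi\varepsilon f(v)/\gamma$.

Only the last two rules depend on the MDP. At every state and action they give
$$\sum_{v\in W}\mathrm{TV}\big(P_\circ(\cdot|x,a),P_v(\cdot|x,a)\big)\lesssim1.\tag{6}$$

### C.4 Keeping the labels in a small space

Let $\mathcal H_i$ be the space of functions of $y\in\mathbb F_m^{k-i}$ spanned by products of an element of $\mathcal J^{\otimes(k-i)}$ with at most three indicators $\mathbf 1\{(0,\dots,0,y)[j]=c\}$, where $j\le K$ and $c\in\mathbb F_m$. Fixing the first variable maps $\mathcal H_i$ into $\mathcal H_{i+1}$. Put
$$\mathcal L=\sum_{i=0}^{k-1}\mathcal J^{\otimes i}\otimes\mathbb R^{\mathbb F_m}\otimes\mathcal H_{i+1}.$$
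For large $m$,
$$\dim\mathcal L\le km(\dim\mathcal J)^{k-1}(Km+1)^3\le m^{2k/p+7}-2.\tag{7}$$

**Lemma C.3.** *Let $r<k^2$ and $0<s\le1$. A state labelled $sF^r_b$ has a finite expansion in which every unexpanded state has a label $s'F^{r+1}_{b'}$ with $s'\lesssim\zeta s$. All new labels are nonnegative, lie in $\mathcal L$, and are $\lesssim\zeta$.*

*Proof.* Write $\eta=\eta_r$ and $\psi_a=\psi_a^{r+1}$. For a prefix $u\in\mathbb F_m^i$, let $D(u)$ count its disagreements with the first $i$ coordinates of $b$. Define $\Gamma(v)=\eta^{D(v)}$ for $v\ne b$, and $\Gamma(b)=\zeta$.

Say that a label is *at stage $i$* if it equals $\Psi\cdot h(v_{i+1},\dots,v_k)$, where $\Psi=\prod_{j\le i}\psi_{a_j}(v_j)$, $h\in\mathcal H_i$, and
$$h\asymp\lambda\,\Gamma(u,\cdot)\quad\text{for some }u\in\mathbb F_m^i\text{ and }0<\lambda\lesssim s\,m^{D(u)/p}.$$
Since $m^{1/p}\eta\le\zeta$, such a label is $\lesssim\zeta s$. Cut produces labels at stage $0$, and labels at stage $k$ have the required form. It remains to pass from stage $i$ to stage $i+1$.

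Write $h=h(z,y)$ with $z=v_{i+1}$. Put $c=b_{i+1}$ and fix $z_0\ne c$. Let $\Gamma_0(y)=\Gamma(u,z_0,y)$ and $\Gamma_1(y)=\Gamma(u,c,y)$. Then $\Gamma(u,z,y)=\Gamma_0(y)$ for all $z\neq c$, and
$$m^{1/p}\le\zeta/\eta\le\Gamma_1/\Gamma_0\le1/\eta .$$
We omit the common factor $\Psi$ below.

*Step 1: remove the peak.* Let $h'(y)=h(c,y)-h(z_0,y)$, so that $h'\asymp\lambda\Gamma_1$. Apply Sum to
$$h=\psi_c(z)h'(y)+\tilde h(z,y).$$
The first summand is at stage $i+1$, with prefix $(u,c)$.

For the second, $\tilde h(c,y)=h(z_0,y)$. For $z\ne c$, the subtracted term is $\lesssim\eta_{r+1}\lambda\Gamma_1\le\lambda\Gamma_0/\log m$. Hence $\tilde h(z,y)\asymp\lambda\Gamma_0(y)$ for all $z$.

*Step 2: shrink the remainder.* Suppose that $\tilde h\asymp\lambda'\Gamma_0$ with $\lambda'\lesssim\lambda$, and that $\tilde h(z,\cdot)\in\mathcal H_{i+1}$ for all $z$. Apply Split on coordinate $i+1$, with $f_1=\zeta\gamma^t\tilde h$ and $f_2=(1-\zeta\gamma^t)\tilde h$. Each leaf has label $\zeta\tilde h$, or
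$$\zeta\tilde h+\mathbf 1\{z=a\}h_a(y),\qquad h_a=\beta_a(1-\zeta\gamma^t)\tilde h(a,\cdot).$$
In the latter case, apply Sum with the summands
$$\psi_a(z)h_a(y)\qquad\text{and}\qquad\zeta\tilde h-\mathbf 1\{z\ne a\}\psi_a(z)h_a(y).$$
The first is at stage $i+1$ with prefix $(u,z_0)$, because $h_a\asymp\beta_a\lambda'\Gamma_0$ and $\beta_a\lesssim m^{1/p}$.

In the second, the subtracted term is $\lesssim\eta_{r+1}m^{1/p}\lambda'\Gamma_0\le\zeta\lambda'\Gamma_0/\log m$. So every new remainder, including the leaves labelled $\zeta\tilde h$, satisfies the hypothesis of Step 2 with $\zeta\lambda'$ in place of $\lambda'$.

After $k^2$ repetitions of Step 2, the remainders are $\lesssim\zeta^{k^2}=m^{-k}$, and we apply Stop.

In both steps, every slice at fixed $z$ is a linear combination of slices of $h$. Hence all labels lie in $\mathcal L$. Labels inside a selection tree are $\lesssim m^{1/p}\lambda\Gamma_0\lesssim\zeta$. The number of rules applied along any path is bounded in terms of $k$, so all implied constants are independent of $m$. ∎

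Apply Lemma C.3 for $k^2$ rounds. The remaining labels are $\lesssim m^{-k}$, and we apply Stop to them. Root labels are at most $1$, and all other labels are $\lesssim\zeta=o(1)$. The admissible range of $\varepsilon$ therefore does not depend on $k$ or $p$.

By uniqueness in (1), equation (5) holds. Let $\phi(x)$ consist of $o_x$ and the coordinates of $f_x$ in a basis of $\mathcal L$. Then all the MDPs satisfy Assumption 3.1.

### C.5 Counting calls

The root labelled $F^0_v$ has value $0$ in $\mathcal M_\circ$ and $\chi\varepsilon$ in $\mathcal M_v$. For an algorithm with accuracy $\varepsilon/3$, the laws of the two transcripts must therefore be at total variation distance at least $1/2$.

Couple the two runs until their first different response. This bounds the distance by
$$\sum_{x,a}\mathbb E_\circ[N_{x,a}]\;\mathrm{TV}\big(P_\circ(\cdot|x,a),P_v(\cdot|x,a)\big),$$
where $N_{x,a}$ counts the calls at $(x,a)$. Summing over $v$ and using (6) gives $N\gtrsim m^k$.

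Given $d$, take the largest prime $m$ with $m^{2k/p+7}\le d$, and pad the features with zeros. By (7) and Bertrand's postulate,
$$N\gtrsim d^{\,k/(2k/p+7)}.$$
The exponent tends to $p/2$ as $k\to\infty$. Since $p<p^*$ was arbitrary, this proves the first bound of Theorem 4.2.

**Spectral measures.** Now $\rho(Z)=\int_0^\infty g(\Pr(Z>t))\,dt$ for $Z\ge0$, with $g$ continuous and concave. Choose a small $\alpha>0$ such that $g(\alpha)<1$ and $g$ is not affine on $[\alpha,1]$. Take $\pi=\alpha/2$. Let $\tilde\rho$ be the spectral measure obtained by replacing $g$ with
$$u\mapsto\frac{g(\alpha+(1-\alpha)u)-g(\alpha)}{1-g(\alpha)}.$$
It is not the expectation.

Modify Cut as follows. The state moves to constant states of values $1$ and $1/2$ with probabilities $\pi'$ and $\alpha-\pi'$. Otherwise it moves to a child labelled $G/(\gamma(1-g(\alpha)))$, where $Y$ now comes from Lemma C.2 for $\tilde\rho$. The children have values below $1/2$, so the one-step risk is
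$$\tfrac12\big(g(\pi')+g(\alpha)\big)+(1-g(\alpha))\,\tilde\rho\big(V^*(\text{child})\big).$$
Give the state cost $-\gamma(g(\pi)+g(\alpha))/2$. Set $\pi'=\pi$, except in $\mathcal M_b$, where
$$g(\pi')=g(\pi)+2\chi\varepsilon s(1-\zeta)/\gamma .$$
Then (5) still holds, and every state and action now satisfies
$$\sum_v\mathrm{KL}\big(P_\circ(\cdot|x,a)\,\|\,P_v(\cdot|x,a)\big)\lesssim\varepsilon^2.$$
The chain rule and Pinsker's inequality give $N\gtrsim m^k/\varepsilon^2$. This completes the proof of Theorem 4.2. ∎

**Proof of Proposition 5.1.** Use the construction with $\chi=+1$, a fixed $\varepsilon$, and an exponent $p'\in(p,p_\rho)$. Actions play no role in it. Add a state $x_0$ of cost zero, with its own indicator feature. One action at $x_0$ leads to a fixed root, and the other to the absorbing state. The policy takes the first with probability $\theta$. Then
$$V^\theta(x_0)=\gamma g(\theta)V^*(\text{root}).$$
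By Lemma A.1(c) and monotonicity, $g'(\theta)$ exists and is positive at some $\theta\in(0,1)$. There the derivative is zero in $\mathcal M_\circ$. In every $\mathcal M_v$ it is $\gtrsim\varepsilon\eta_0^k=\varepsilon m^{-1-k/p'}$, which exceeds $2d^{-1/2}$ for large $m$.

An estimate within $d^{-1/2}$ thus distinguishes $\mathcal M_\circ$ from every $\mathcal M_v$. As above, this takes $\Omega(m^k)$ calls, which is $\Omega(d^{p/2})$ for large $k$. ∎
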